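# A Surrogate Is Worth What It Predicts: Priced Post-Action Measurement in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits in which the primary outcome and any number of surrogates can be bought after the action, at different prices and in an adaptively chosen order, under a total budget $B$. We show that one prediction curve determines the value of such a menu for learning. Let $e(c)$ be the smallest mean residual standard deviation of the primary outcome attainable by spending at most $c$ on one round, and let $\Gamma=\sup_c\sqrt c\,e(c)$. For every menu and every finite policy class, the minimax regret near any instance with tied actions is $\widetilde\Theta(T\mathfrak D/\sqrt B)$ over an explicit range of budgets, where $\mathfrak D$ weights $\Gamma$ by decision relevance. The lower bound allows the learner to pool different measurements across rounds and to return to old rounds. It rests on a bounded perturbation that is hard to detect for all adaptive measurement protocols simultaneously. The upper bound learns which measurements to buy, keeps a hard budget, and needs no correct model. A second curve gives the corresponding law when measurements must be ordered before any surrogate is seen.

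## 1 Introduction

Once an action has been taken, there is usually more than one thing to measure. A patient can be followed for another month, or given one of several assays, before the clinical endpoint is adjudicated. A generated answer can be sent to several automatic judges before a human grades it. Each measurement has a price, and its result can decide what is bought next. We study contextual bandits with the timing

$$
X_t\longrightarrow A_t\longrightarrow\text{buy a surrogate?}\longrightarrow\text{buy another?}\longrightarrow\cdots\longrightarrow\text{buy }Y_t\text{?}
$$

Only the primary outcome $Y_t$ defines regret.

Lee and Kosorok (2026) introduced the case of one free surrogate and one priced outcome. They found the variance-optimal acquisition probabilities for a fixed policy comparison, and a family on which seeing the surrogate first changes the regret rate. Their general regret bound, $\widetilde O(T\sqrt{K\log N/B})$ for $K$ actions and $N$ policies, is the same for useful and useless surrogates. It leaves open how much a given collection of surrogates is worth.

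With several priced surrogates, even the form of the answer is unclear. A learner needs averages and does not have to predict any individual outcome. It can buy different cheap measurements on different rounds, combine them in a biased way, or reopen an old round that has become relevant. Such a learner might benefit from a menu that predicts poorly on every single round. We show that, up to logarithmic factors, it cannot. Our contributions are as follows:

- We prove that the prediction curve limits all adaptive measurement. For every joint law, one bounded perturbation moves the primary mean by order $\theta\Gamma$, while every protocol collects at most $\theta^2$ units of information about it per unit spent (Theorem 2).
- We give the Audited Ladder Bandit (ALB), which learns a policy together with a measurement strategy from a class $\mathcal G$. Its regret adapts to the best strategy in the class. The size of $\mathcal G$ enters only through $\sqrt{\log|\mathcal G|}$ in a term of order $T/B$ (Theorem 3).
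- We match this bound, up to logarithmic factors, for every menu and every policy class (Theorem 4 and Corollary 5). The result covers acquisition both before and after the surrogates. It also shows that deferring purchases to later rounds is worth at most a logarithmic factor in this regime.

Related acquisition designs optimize variance for a specified sampling scheme or family of estimators (Zrnic and Candès, 2024; Schaden and Ullmann, 2020; Brawand et al., 2026). Our estimator uses multilevel ideas (Giles, 2008; Rhee and Glynn, 2015), and our lower bound is in the spirit of the hard-core lemma (Impagliazzo, 1995). Appendix D details these connections.

## 2 Priced Post-Action Measurement

On round $t=1,\ldots,T$, the learner observes a context $X_t$ and selects one of $K\ge2$ actions, $A_t$. This generates a hidden *record*

$$
Z_t=(S_t^1,\ldots,S_t^n,Y_t),\qquad Y_t\in[0,1].
$$

Each entry has a known nonnegative price and may have prerequisites, which are entries that must be bought first. Prerequisites are acyclic, and prices are scaled so that the complete record costs at most one. The learner buys entries one at a time and pays for each at most once. Its total payment must be at most $B\le T$ on every path.

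Sequential follow-up is the case in which the prerequisites form a chain. The model of Lee and Kosorok has one free surrogate and an outcome of price one. We take contexts and entries to have finitely many values, although no bound depends on their number or on $n$.

A *law* $P$ specifies the context distribution and the record distribution at each pair $(x,a)$. The law $P_t$ of round $t$ may depend on the history $\mathcal F_{t-1}$. The environment is *stationary* if $P_t\equiv P$. Write $r_t(x,a)$ for the mean primary outcome under $P_t$. For a class $\Pi$ of $N$ deterministic policies, regret is

$$
R_T=\max_{\pi\in\Pi}\sum_{t=1}^T\big[r_t\{X_t,\pi(X_t)\}-r_t(X_t,A_t)\big].
$$

A **PRE** learner chooses the set of entries to buy before seeing any entry of $Z_t$. A **POST** learner chooses entries adaptively during round $t$. A **deferred** learner may also, after any action, buy further entries of earlier records.

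**The prediction curve.** Fix the record distribution at one pair $(x,a)$. A *protocol* $q$ is a deterministic decision tree that buys entries and then stops. It is *fixed* if it always buys the same set. Write $\operatorname{cost}(q)$ for its payment, $\mathbb E(\cdot\mid q)$ for conditioning on what it observes, and

$$
M_q=\mathbb E(Y\mid q),\qquad \tau_q^2=\operatorname{Var}(Y\mid q).
$$

With the price constraint imposed on every path, define

$$
e_{\rm post}(c)=\min_{q:\ \operatorname{cost}(q)\le c}\mathbb E\,\tau_q,
\qquad
e_{\rm pre}(c)=\min_{q\text{ fixed}:\ \operatorname{cost}(q)\le c}\big(\mathbb E\,\tau_q^2\big)^{1/2}.
$$

We omit the subscript when a statement holds for either timing. The *measurement complexity* at $(x,a)$ is

$$
\Gamma(x,a)=\sup_{c>0}\sqrt c\;e(c).\tag{1}
$$

Since $e\le1/2$ and $e(c)=0$ for $c\ge1$, we have $\Gamma\le1/2$.

**Decision relevance.** For a distribution $\mu$ on $\Pi$, let $\bar p_\mu(a\mid x)=\mu\{\pi:\pi(x)=a\}$ and $v_\mu(x,a)=\bar p_\mu(a\mid x)\{1-\bar p_\mu(a\mid x)\}$. Define

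$$
\mathfrak D(P)=\max_\mu\ \mathbb E\sum_a\sqrt{v_\mu(X,a)}\ \Gamma(X,a).\tag{2}
$$

Measurement complexity counts only where policies disagree. Because $\sum_a\sqrt{v_\mu(x,a)}\le\sqrt K$, we always have $\mathfrak D\le\sqrt K/2$.

## 3 Audited Ladder Bandit

ALB maintains weights on policies and on candidate measurement strategies. We first describe how one strategy turns a partial record into unbiased feedback, and then give the full round.

### 3.1 Acquisition structure: a ladder of predictions

Let $m=\lceil\log_2B\rceil$, $b_0=0$, and $b_l=2^{l-m}$ for $1\le l\le m$. For each $(x,a)$ and each level $l<m$, a *ladder* $g$ specifies three objects:

- a protocol $q_l$ that costs at most $b_l$;
- a prediction $h_l\in[0,1]$ of $Y$, computed from what $q_l$ observes;
- a residual scale $\sigma_l\in[0,1]$, computed from the same observations.

Level $m$ buys the complete record and has $h_m=Y$. A *PRE ladder* has fixed protocols and scales that depend only on $(x,a)$.

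Given an intensity $\lambda\ge0$ and an audit floor $f\in(0,1]$, set

$$
\rho_0=1,\qquad \rho_l=\max\Big\{f,\ \min\big(\rho_{l-1},\ \lambda\sigma_{l-1}/\sqrt{b_l}\big)\Big\}.
$$

Draw $\omega\sim\mathrm{Unif}(0,1)$ and run level $l$ if and only if $\omega\le\rho_l$. This is implementable because $\rho_l$ is nonincreasing and is known after level $l-1$. If $J$ is the last level run, the feedback is

$$
\Phi=h_0+\sum_{l=1}^J\frac{h_l-h_{l-1}}{\rho_l}.\tag{3}
$$

Two functions of the complete record describe the ladder's performance. Its *loss* and its *score* are

$$
y(g)=\sum_{l=1}^m\Big[\lambda^2\Big(\frac1{\rho_l}-\frac1{\rho_{l-1}}\Big)(Y-h_{l-1})^2+b_l(\rho_l-f)\Big],
$$

$$
s_g=\sum_{l=1}^m\sqrt{b_l}\,\Big\{\sigma_{l-1}+\frac{(Y-h_{l-1})^2}{\sigma_{l-1}}\Big\}.
$$

We use the conventions $0/0=0\cdot\infty=0$ and $z/0=\infty$ for $z>0$.

**Lemma 1 (Ladder feedback).** *Fix the record and average over $\omega$. Then $\mathbb E\Phi=Y$ and $|\Phi|\le1/f$. Moreover, $\lambda^2\operatorname{Var}\Phi\le y(g)$, the expected payment is at most $f+y(g)$, and*

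$$
0\le y(g)\le\min\{\lambda s_g,\ \lambda^2/f+4\lambda\}.
$$

*If $f=1$, then $y(g)=0$.*

Let $\mathfrak D_g(P)$ be (2) with $\Gamma(x,a)$ replaced by $\mathbb E(s_g\mid x,a)$ and the maximum read as a supremum.

The *oracle ladder* $g_P$ uses a protocol attaining $e(b_l)$ at level $l$, with $h_l=M_{q_l}$. Its scale is $\sigma_l=\tau_{q_l}$ for POST and $\sigma_l=e(b_l)$ for PRE. In both cases its mean score is $2\sum_l\sqrt{b_l}\,e(b_{l-1})$. Using $b_1\le2/B$, and $b_l=2b_{l-1}$ for $l\ge2$, gives

$$
\mathfrak D_{g_P}(P)\le3m\,\mathfrak D(P)+\sqrt{2K/B}.\tag{4}
$$

### 3.2 One round of ALB

The learner receives a finite class $\mathcal G$ of ladders and a confidence level $\delta\in(0,1)$. Put

$$
L=\log\{6N\log_2(2B)/\delta\},\qquad L'=L+\log|\mathcal G|,\qquad \phi=B/(8KT).
$$

Epoch $j\ge1$ uses the parameters

$$
B_j=2^{-j}B,\qquad
\eta_j=2^{-j-9}\min\Big\{\sqrt{L/(KT)},\ \phi\sqrt{L/L'}\Big\},\qquad
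\alpha_j=\eta_j\sqrt{B/L},\qquad
\kappa_j=\frac{B_j}{128L'}.
$$

**Algorithm 1 (ALB).** For $j=1,2,\ldots$, as long as $B_j\ge8L$, reset the distributions $\mu$ on $\Pi$ and $\nu$ on $\mathcal G$ to uniform. Then repeat the following round until the epoch or the horizon ends.

1. **Act.** With $\bar p_t=\bar p_{\mu_t}(\cdot\mid X_t)$, draw $A_t$ from $p_t(a)=(1-2K\eta_j)\bar p_t(a)+2\eta_j$.
2. **Decision relevance.** Set $\ell_t=\sqrt{v_{\mu_t}(X_t,A_t)}/p_t(A_t)$, $\lambda_t=\alpha_j\ell_t$, and $f_t=\min\{1,\phi/p_t(A_t)\}$.
3. **Acquire.** Draw $g_t\sim\nu_t$. Run it with $(\lambda_t,f_t)$ and a fresh $\omega_t$ to obtain $\Phi_t$.
4. **Policy update.** Multiply the weight of each $\pi$ by $\exp(\eta_jG_{t,\pi}+\eta_j^2G_{t,\pi}^2)$ and normalize, where
$$G_{t,\pi}=\frac{\mathbf 1\{\pi(X_t)=A_t\}-\bar p_t(A_t)}{p_t(A_t)}\,\Phi_t.$$
5. **Ladder update.** Let $y_t(g)$ be the loss of $g$ on $Z_t$ at $(\lambda_t,f_t)$, and set $\widehat y_t(g)=\mathbf 1\{\omega_t\le f_t\}\,y_t(g)/f_t$. Multiply the weight of each $g$ by $\exp\{-\widehat y_t(g)/\kappa_j\}$ and normalize.
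6. **Budget check.** End the epoch if, after $k$ of its rounds, its payments exceed $kB/(2T)+B_j/4$.

If rounds remain after the last epoch, buy nothing and follow any policy.

Step 5 is feasible because the complete record is bought whenever $\omega_t\le f_t$. One audit therefore evaluates every ladder. If $\mathcal G$ contains only PRE ladders, then ALB is a PRE learner.

## 4 Acquisition Before and After the Surrogates: What Measurement Can Reveal

The ladder turns good predictions into cheap feedback. We now prove a converse: poor predictability makes the mean expensive to learn by any method.

### 4.1 One hard direction for all protocols

**Theorem 2 (Hard direction).** *Fix a record distribution, one of the two timings, and $\theta>0$. There is a function $W$ of the record with $|W|\le1/2$ and $\mathbb EW=0$ such that*

$$
\mathbb E(YW)\ge\max\{0,\ \theta(\Gamma-\theta)/200\}\tag{5}
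$$

*and*

$$
\mathbb E\big[\{\mathbb E(W\mid q)\}^2\big]\le\theta^2\,\mathbb E\operatorname{cost}(q).\tag{6}
$$

*Inequality (6) holds for every protocol $q$ in the POST case, and for every fixed protocol in the PRE case.*

Multiplying the record density by $1+W$ moves the primary mean by $\mathbb E(YW)$. The left side of (6) is the $\chi^2$ information that $q$ obtains about this change. The bound is linear in expected price, so many weak protocols cannot add up to a better rate. It also covers protocols that are usually cheap and occasionally expensive.

For example, suppose a randomized protocol returns $\Phi$ with $\mathbb E(\Phi\mid Z)=Y$. Then $\mathbb E(YW)=\mathbb E(\Phi W)$. Cauchy–Schwarz, (5) and (6), followed by $\theta\downarrow0$, give

$$
\operatorname{Var}(\Phi)\cdot\mathbb E(\text{payment})\ge(\Gamma/200)^2.
$$

### 4.2 Three menus

**One free surrogate.** If $S$ is free and $Y$ has price one, then $\Gamma_{\rm post}=\mathbb E\tau$ and $\Gamma_{\rm pre}=(\mathbb E\tau^2)^{1/2}$, where $\tau^2=\operatorname{Var}(Y\mid S)$. These are the two quantities behind the fixed-comparison calculation of Lee and Kosorok.

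**Gradually improving predictions.** Suppose $e(c)\asymp\min\{1,(c_1/c)^\beta\}$ for $c<1$, where $c_1\in(0,1)$ and $\beta>0$. Then $\Gamma\asymp c_1^{\min(\beta,1/2)}$. For $\beta<1/2$, the residual at the highest price determines the complexity. For $\beta>1/2$, faster improvement does not change its order.

**Choosing the next measurement.** Let $d$ fair bits select one of $2^d$ further independent fair bits, and let $Y$ equal the selected bit. Each bit costs $2^{-d-2}$, and $Y$ costs $1/2$. A POST protocol determines $Y$ from $d+1$ bits, so $\Gamma_{\rm post}^2\le(d+1)2^{-d-4}$. A fixed set of price at most $1/8$ misses the selected bit with probability at least $1/2$, so $\Gamma_{\rm pre}^2\ge1/64$. The two complexities differ exponentially in $d$, although no surrogate is free.

## 5 Regret under a Measurement Budget

Throughout this section, $c_0$ and $C$ denote positive universal constants.

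### 5.1 ALB regret under the hard budget

**Theorem 3 (Regret with a learned ladder).** *Let $L'\le B\le T$. ALB spends at most $B$ on every path. Suppose some fixed $g\in\mathcal G$ satisfies $\mathfrak D_g(P_t)\le D$ almost surely for all $t$. Then, with probability at least $1-\delta$,*

$$
R_T\le C\left\{\sqrt{KTL}+TD\sqrt{L/B}+\frac{TK\sqrt{LL'}}{B}\right\}.\tag{7}
$$

The algorithm does not know $g$ or $D$, and no ladder needs to be correct. Contexts and record laws may be chosen adversarially.

The ladder that buys nothing below level $m$ and sets $h_l=\sigma_l=1/2$ has $\mathfrak D_g\le4\sqrt K$ under every law. Using this ladder alone, together with $R_T\le T$, recovers the worst-case rate of Lee and Kosorok.

### 5.2 Lower bound for every menu and policy class

Call $P$ *tied* if all actions have the same primary mean at each context. Let $\mathcal N(P)$ contain the stationary laws that have the same context distribution as $P$ and whose record densities lie between $1/2$ and $3/2$ times those of $P$.

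Ties place no restriction on how informative the surrogates are. Replacing $Y$ by $\{1+Y-\mathbb E(Y\mid x,a)\}/2$ makes any law tied and exactly halves its prediction curves.

**Theorem 4 (Regret lower bound).** *Let $P$ be tied. Consider either a deferred learner with $\mathfrak D=\mathfrak D_{\rm post}(P)$, or a PRE learner with $\mathfrak D=\mathfrak D_{\rm pre}(P)$. Suppose its expected payment is at most $B$ throughout $\mathcal N(P)$. Then, for every policy class,*

$$
\sup_{P'\in\mathcal N(P)}\mathbb E_{P'}R_T\ge c_0\,T\,\mathfrak D\,\min\{B^{-1/2},\ \mathfrak D/K\}.\tag{8}
$$

*Suppose in addition that there are $d$ equally likely contexts, that $\Pi$ contains all $N=K^d$ policies, and that all pairs $(x,a)$ share one record distribution with complexity $\Gamma$. Then the supremum is also at least*

$$
c_0\,T\,\Gamma\min\big\{\Gamma,\ \sqrt{Kd/B}\big\}.\tag{9}
$$

In the second case, $\mathfrak D=\sqrt{K-1}\,\Gamma$ and $d=\log N/\log K$. Thus the factor $\sqrt{\log N}$ in (7) is necessary up to $\sqrt{\log K}$, for every menu with $\Gamma>0$ and sufficiently large budgets.

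### 5.3 The minimax rate

**Corollary 5 (Value of a menu).** *Fix a timing, any menu, any finite policy class, and any tied law $P$ with $\mathfrak D=\mathfrak D(P)>0$. Let $\mathcal G$ be any finite class of ladders of that timing that contains $g_P$, and take $\delta=1/T$. If*

$$
K^2L'/\mathfrak D^2\le B\le T\mathfrak D^2/K,\tag{10}
$$

*then the minimax regret over hard-budget learners of that timing satisfies*

$$
c_0\frac{T\mathfrak D}{\sqrt B}\ \le\ \inf_{\rm learners}\ \sup_{P'\in\mathcal N(P)}\mathbb E_{P'}R_T\ \le\ C\frac{T\mathfrak D}{\sqrt B}\sqrt L\,\log B.
$$

*ALB attains the upper bound. For POST, the same two bounds hold when deferred learners are admitted.*

For a fixed instance and ladder class, (10) covers budgets from logarithmic in $T$ to a constant fraction of $T$. When (10) holds for both timings, seeing the surrogates first improves regret by the factor $\mathfrak D_{\rm pre}/\mathfrak D_{\rm post}$, up to logarithms.

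## 6 Discussion

Designing measurements for policy learning reduces, up to logarithmic factors, to a prediction problem. At each dyadic price, one needs a protocol that predicts the primary outcome and reports its own residual scale. Randomized continuation converts these predictions into feedback, and Theorem 2 limits what any other use of the menu can gain.

The characterization has limits. The bounds differ by $\sqrt L\log B$, and we do not claim that they match outside (10). The lower bound is local to tied laws, so instances with well-separated policies may be easier. ALB enumerates policies and ladders, and computing the oracle ladder may be hard. Finally, regret is evaluated under the laws that actually occur. It does not account for effects of measurement on later rounds.

## Appendix A: Theory of Priced Measurement

This appendix proves the two results that concern a single record.

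### A.1 Proof of Lemma 1

*Mean and variance.* The variables $I_l=\mathbf 1\{\omega\le\rho_l\}/\rho_l$ form a martingale with $I_0=1$ and $\mathbb E(I_l-I_{l-1})^2=1/\rho_l-1/\rho_{l-1}$. Summation by parts gives

$$
\Phi-Y=\sum_{l=1}^m(I_l-I_{l-1})(Y-h_{l-1}).
$$

Hence $\mathbb E\Phi=Y$ and

$$
\operatorname{Var}\Phi=\sum_l(1/\rho_l-1/\rho_{l-1})(Y-h_{l-1})^2\le1/f.
$$

Similarly,

$$
\Phi=h_J+\sum_{l=1}^J(1/\rho_l-1/\rho_{l-1})(h_J-h_{l-1}),
$$

so $|\Phi|\le1/\rho_J\le1/f$.

*Payment.* On $\{\omega\le f\}$ the payment is at most one. Otherwise it is at most $\sum_lb_l\mathbf 1\{\omega\le\rho_l\}$. Its expectation is therefore at most $f+\sum_lb_l(\rho_l-f)$.

*Loss.* If $\lambda=0$, then $y(g)=0$, so assume $\lambda>0$. By the definition of $\rho_l$, we have $b_l(\rho_l-f)\le\lambda\sqrt{b_l}\,\sigma_{l-1}$. Whenever $\rho_l<\rho_{l-1}$, we also have $\rho_l\ge\lambda\sigma_{l-1}/\sqrt{b_l}$. Thus, for every $l$,

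$$
\lambda^2(1/\rho_l-1/\rho_{l-1})\le\lambda\sqrt{b_l}/\sigma_{l-1}.
$$

These two bounds give $y(g)\le\lambda s_g$. The first bound, together with $\sum_l\sqrt{b_l}\le4$ and $\operatorname{Var}\Phi\le1/f$, gives $y(g)\le\lambda^2/f+4\lambda$. If $f=1$, every $\rho_l$ equals one and $y(g)=0$. ∎

### A.2 Proof of Theorem 2

If $\Gamma=0$, take $W=0$. Otherwise choose $c$ with $\sqrt c\,e(c)\ge0.9\,\Gamma$. Then $c<1$, and (1) gives

$$
e(c/2)\le\Gamma\sqrt{2/c}\le1.6\,e(c).\tag{11}
$$

Put $z=\theta\sqrt c/33$. There are finitely many protocols, so all minima below are attained. We condition only on leaves of positive probability.

**POST case.** We construct a protocol whose leaves retain substantial uncertainty that cannot be reduced cheaply.

*Constructing hard leaves.* First run a protocol attaining $e(c/2)$. Let $u_0$ be its leaf and $\tau_0$ the residual standard deviation there. From $u_0$, run a continuation with additional payment $C'\le c/2$ that minimizes

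$$
\mathbb E\big(\tau+64\,\tau_0C'/c\ \big|\ u_0\big),\tag{12}
$$

where $\tau$ is the final residual standard deviation. If $\tau_0=0$, stop at $u_0$. The combined protocol $q^*$ costs at most $c$, so $\mathbb E\tau\ge e(c)$.

Comparing (12) with immediate stopping gives $\mathbb E(C'\mid u_0)\le c/64$. Hence $\Pr(C'>c/4\mid u_0)\le1/16$. Since $\mathbb E(\tau^2\mid u_0)\le\tau_0^2$, Cauchy–Schwarz yields

$$
\mathbb E(\tau\mathbf 1\{C'>c/4\}\mid u_0)\le\tau_0/4.
$$

Call a leaf of $q^*$ *hard* if $C'\le c/4$ and $\tau>\tau_0/4$. The other leaves contribute at most $\mathbb E\tau_0/2$ to $\mathbb E\tau$, and this is at most $0.8\,e(c)$ by (11). Therefore

$$
\sqrt c\ \mathbb E(\tau\mathbf 1\{\text{hard}\})\ge0.2\sqrt c\,e(c)\ge\Gamma/6.\tag{13}
$$

*Cheap continuations.* Fix a hard leaf $u$. Write $\mathbb E_u$ for conditioning on it, $M=\mathbb E_uY$, and $\tau$ for its residual standard deviation. For a continuation $q'$ from $u$, let $M_{q'}$ and $\tau_{q'}$ include the observations at $u$.

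Any $q'$ costing at most $c/4$ can be appended at $u$ without violating $C'\le c/2$. Optimality in (12) and $\tau_0<4\tau$ thus imply

$$
\tau-\mathbb E_u\tau_{q'}\le256\,\tau\,\mathbb E_u\operatorname{cost}(q')/c.\tag{14}
$$

*Arbitrary protocols.* Let $q$ be any protocol. Run it after $u$, reusing entries already seen at no charge. Obtain $q'$ by interrupting this run just before a purchase that would take its additional payment above $c/4$. Let $F$ be the event of interruption, which is determined by the observations of $q'$. Then

$$
\operatorname{cost}(q')\le\operatorname{cost}(q),\qquad \Pr(F\mid u)\le4\,\mathbb E_u\operatorname{cost}(q)/c.
$$

Off $F$, the two runs observe the same entries. On $F$, the remaining purchases explain at most the remaining variance. Orthogonality of martingale increments gives

$$
\mathbb E_u\{\mathbb E(Y\mid u,q)-M\}^2\le(\tau^2-\mathbb E_u\tau_{q'}^2)+\mathbb E_u(\tau_{q'}^2\mathbf 1_F).
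$$

We have $\tau_{q'}^2\mathbf 1_F\le2\tau^2\mathbf 1_F+2(\tau_{q'}-\tau)^2$. Also $\tau^2-\mathbb E_u\tau_{q'}^2\ge0$, and

$$
(\tau^2-\mathbb E_u\tau_{q'}^2)+\mathbb E_u(\tau_{q'}-\tau)^2=2\tau(\tau-\mathbb E_u\tau_{q'}).
$$

Combining these facts with (14),

$$
\begin{aligned}
\mathbb E_u\{\mathbb E(Y\mid u,q)-M\}^2
&\le4\tau(\tau-\mathbb E_u\tau_{q'})+2\tau^2\Pr(F\mid u)\\
&\le1032\,\tau^2\,\mathbb E_u\operatorname{cost}(q)/c.
\end{aligned}\tag{15}
$$

*The perturbation.* On hard leaves set

$$
W=\min\{z/\tau,\ 1/2\}\,(Y-M),
$$

and set $W=0$ elsewhere. Then $|W|\le1/2$ and $\mathbb EW=0$. By Jensen's inequality and (15),

$$
\mathbb E\big[\{\mathbb E(W\mid q)\}^2\big]\le\mathbb E\big[\{\mathbb E(W\mid q^*,q)\}^2\big]\le\frac{1032z^2}{c}\,\mathbb E\operatorname{cost}(q).
$$

Since $1032\le33^2$, this proves (6).

Finally, $\mathbb E(YW)=\mathbb E[\min(z\tau,\tau^2/2)\mathbf 1\{\text{hard}\}]\ge0$. The inequality $\min(z\tau,\tau^2/2)\ge z\tau-z^2/2$ and (13) give

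$$
\mathbb E(YW)\ge\theta\Gamma/198-\theta^2/2178,
$$

which implies (5).

**PRE case.** Identify fixed protocols with sets of entries that are closed under prerequisites. Unions of such sets are again closed. Write $\bar\tau_I^2=\mathbb E\tau_I^2$, and let $I_0$ attain $e(c/2)$. Choose a closed set $I\supseteq I_0$ minimizing

$$
\bar\tau_I^2+2\bar\tau_{I_0}^2\operatorname{cost}(I\setminus I_0)/c.
$$

Comparison with $I_0$ shows that $\operatorname{cost}(I\setminus I_0)\le c/2$. Hence $\bar\tau_I\ge e(c)$. For any closed set $I'$, optimality and (11) give

$$
\mathbb E(M_{I\cup I'}-M_I)^2=\bar\tau_I^2-\bar\tau_{I\cup I'}^2\le6\,\bar\tau_I^2\operatorname{cost}(I')/c.
$$

Set $W=\min\{z/\bar\tau_I,1/2\}(Y-M_I)$. Jensen's inequality gives (6). Moreover,

$$
\mathbb E(YW)=\min(z\bar\tau_I,\bar\tau_I^2/2)\ge\max\{0,\ z\bar\tau_I-z^2/2\}.
$$

Together with $\sqrt c\,\bar\tau_I\ge0.9\,\Gamma$, this gives (5). ∎

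## Appendix B: ALB Regret Analysis

We prove Theorem 3 by first bounding the ladder loss. That bound controls both spending and the second moment of the policy feedback.

### B.1 Hard budget and range bounds

An epoch of length $k_j$ spends at most $k_jB/(2T)+B_j/4+1$. Every epoch that starts has $1\le B_j/8$. Total payment is therefore at most $B/2+3B/8\le B$.

Fix an epoch and drop the subscript from $\eta,\alpha,\kappa$. Since $\eta\le2^{-10}\phi$ and $\phi\le1/(8K)$, we have $p_t(a)\ge\max\{2\eta,\bar p_t(a)/2\}$. Lemma 1 gives

$$
|G_{t,\pi}|\le\frac1{p_t(A_t)f_t}=\frac1{\min\{p_t(A_t),\phi\}}\le\frac1{2\eta}.\tag{16}
$$

If $f_t=1$, all ladder losses vanish. Otherwise,

$$
\lambda_t/f_t\le\alpha/(2\phi)\le2^{-j-10}\sqrt{B/L'}.
$$

Because $B\ge L'$, Lemma 1 then implies

$$
0\le\widehat y_t(g')\le(\lambda_t/f_t)^2+4\lambda_t/f_t\le\kappa\qquad\text{for all }g'\in\mathcal G.\tag{17}
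$$

### B.2 Concentration

Write $\mathbb E_{t-1}=\mathbb E(\cdot\mid\mathcal F_{t-1})$ and $u=L-\log N$. For adapted variables $x_t\in[0,b]$, each of the following holds for all prefixes simultaneously, with probability at least $1-e^{-u}$:

$$
\sum x_t\le2\sum\mathbb E_{t-1}x_t+bu,\qquad
\sum\mathbb E_{t-1}x_t\le2\sum x_t+2bu.\tag{18}
$$

To see this, use $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$, and apply the maximal inequality to the resulting nonnegative supermartingales. We apply (18) within an epoch by setting the variables to zero outside it.

We use five concentration events per epoch and one further event overall. There are at most $\log_2B$ epochs, so all the events hold together with probability at least $1-\delta$. We work on their intersection. Until Section B.5, sums run over the first $k$ rounds of the fixed epoch.

### B.3 Ladder loss and spending

Write $\langle\nu_t,\widehat y_t\rangle=\sum_{g'}\nu_t(g')\widehat y_t(g')$. By (17) and $e^{-z}\le1-z/2$, the logarithm of the total unnormalized ladder weight falls by at least $\langle\nu_t,\widehat y_t\rangle/(2\kappa)$ on round $t$. Comparing the total with the weight of the ladder $g$ in the theorem gives

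$$
\sum\langle\nu_t,\widehat y_t\rangle\le2\sum\widehat y_t(g)+2\kappa\log|\mathcal G|.
$$

Let $\bar y_t=\mathbb E_{t-1}y_t(g_t)=\mathbb E_{t-1}\langle\nu_t,\widehat y_t\rangle$. Lemma 1 gives

$$
\mathbb E_{t-1}\widehat y_t(g)\le\alpha\,\mathbb E_{t-1}(\ell_ts_g)\le\alpha\,\mathfrak D_g(P_t)\le\alpha D.
$$

Apply the second inequality of (18) to $\langle\nu_t,\widehat y_t\rangle$ and the first to $\widehat y_t(g)$. This yields

$$
\sum\bar y_t\le8k\alpha D+6\kappa L'\le8k\alpha D+B_j/16.\tag{19}
$$

Since $\mathbb E_{t-1}f_t\le K\phi$, the expected payment on round $t$ is at most $K\phi+\bar y_t$. Each payment is at most one, and $u\le B_j/8$. By (18) and (19), the epoch's payments total at most

$$
kB/(4T)+16k\alpha D+B_j/4.
$$

Consequently, the budget check never ends an epoch for which

$$
\alpha_j\le B/(64TD).\tag{20}
$$

### B.4 Policy regret within an epoch

Let $V_t=\sum_\pi\mu_t(\pi)G_{t,\pi}^2=\ell_t^2\Phi_t^2$. We have $V_t\le1/(4\eta^2)$ by (16). Also,

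$$
\mathbb E_{t-1}\ell_t^2\le\mathbb E_{t-1}\sum_a\bar p_t(a)/p_t(a)\le2K.
$$

Lemma 1 therefore gives $\mathbb E_{t-1}V_t\le2K+\bar y_t/\alpha^2$. Using (18), (19) and $\alpha^2=\eta^2B/L$,

$$
\eta\sum V_t\le4\eta Kk+16kD\sqrt{L/B}+L/\eta.\tag{21}
$$

The next two steps follow the policy-update analysis of Lee and Kosorok. We have $\sum_\pi\mu_t(\pi)G_{t,\pi}=0$, and $e^{z+z^2}\le1+z+3z^2$ for $|z|\le1/2$. Comparing each policy weight with the total weight gives

$$
\sum(\eta G_{t,\pi}+\eta^2G_{t,\pi}^2)\le\log N+3\eta^2\sum V_t.
$$

By unbiasedness of $\Phi_t$,

$$
\bar G_{t,\pi}:=\mathbb E(G_{t,\pi}\mid\mathcal F_{t-1},X_t)=r_t\{X_t,\pi(X_t)\}-\sum_a\bar p_t(a)r_t(X_t,a).
$$

Since $e^{-z-z^2}\le1-z$ for $|z|\le1/2$, the process

$$
\exp\sum\big(\eta\bar G_{t,\pi}-\eta G_{t,\pi}-\eta^2G_{t,\pi}^2\big)
$$

is a supermartingale. Except with probability $e^{-u}$, its logarithm stays below $L$ for all policies and all prefixes. This is the fifth event of the epoch. On it,

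$$
\sum\bar G_{t,\pi}\le2L/\eta+3\eta\sum V_t.
$$

Replacing $\bar p_t$ by $p_t$ costs at most $2K\eta$ per round. With (21), for every $\pi$,

$$
\sum\Big[r_t\{X_t,\pi(X_t)\}-\sum_ap_t(a)r_t(X_t,a)\Big]\le\frac{5L}{\eta}+14\eta Kk+48kD\sqrt{L/B}.\tag{22}
$$

### B.5 Summing the epochs

Let $j^*\ge1$ be the first index satisfying (20). Either $j^*=1$ or (20) fails at $j^*-1$. Thus

$$
L/\eta_{j^*}\le\max\Big\{2^{10}\sqrt{KTL},\ \ 2^{13}TK\sqrt{LL'}/B,\ \ 128\,TD\sqrt{L/B}\Big\}.\tag{23}
$$

If $B_{j^*}<8L$, then

$$
L/\eta_{j^*}\ge2^{j^*+12}KTL/B\ge T.
$$

In that case (7) follows from (23) and $R_T\le T$.

Otherwise the horizon is reached by epoch $j^*$ at the latest. Sum (22) over epochs, using

$$
\sum_{j\le j^*}1/\eta_j\le2/\eta_{j^*},\qquad \eta_jKT\le\sqrt{KTL}.
$$

Replacing the action averages by the realized $r_t(X_t,A_t)$ costs at most $\sqrt{Tu/2}$ by the Hoeffding–Azuma inequality. This is the final concentration event. Equation (23) now gives (7). ∎

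## Appendix C: Proof of the Lower Bound and the Minimax Rate

The learner's *view* consists of its random seed, the contexts, and all entries it ever buys. Let $C_t$ be the total amount ever paid for entries of record $t$.

### C.1 Information in the learner's view

**Lemma 6.** *Fix a stationary law $P$. For each $(x,a)$, let $W_{x,a}$ be zero or be supplied by Theorem 2 with parameter $\theta(x,a)$. Let $P'$ multiply the record density by $1+\xi(x,a)W_{x,a}$, where $|\xi|\le1$. For either type of learner in Theorem 4, the laws $\mathbb P,\mathbb P'$ of its view satisfy*

$$
\operatorname{KL}(\mathbb P\|\mathbb P')\le\mathbb E_P\sum_t\xi^2(X_t,A_t)\,\theta^2(X_t,A_t)\,C_t.
$$

*Proof.* Generate potential records $Z_{t,a}$ for all rounds and actions, independently given the contexts. Given the seed and the contexts, a particular view occurs exactly when its purchased entries have the listed values. This event is a product over records. Its likelihood ratio is therefore

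$$
\prod_{t,a}\{1+\xi(X_t,a)\overline W_{t,a}\},
$$

where $\overline W_{t,a}$ is the $P$-mean of $W_{X_t,a}$ given the listed entries of $Z_{t,a}$.

Fix $(t,a)$, and condition on the seed, the contexts, and all other potential records. The learner's purchases from $Z_{t,a}$ now form a deterministic protocol $q$, even if they are spread over many rounds. This protocol is empty if $A_t\ne a$, and it is fixed for a PRE learner. Hence $\overline W_{t,a}=\mathbb E(W_{X_t,a}\mid q)$, which has conditional mean zero.

The inequality $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$, together with (6), bounds this factor's contribution to the divergence by $\xi^2\theta^2\,\mathbb E\operatorname{cost}(q)$. Taking expectations and summing over $(t,a)$ proves the lemma. ∎

Below, $A_t(x)$ denotes the action the learner would take on round $t$ if the context were $x$. It is a function of the seed and the earlier view.

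### C.2 Proof of (8)

Assume $\mathfrak D>0$. Let $\mu$ attain (2), write $v=v_\mu$, and set

$$
\epsilon=\min\{1/(4\sqrt B),\ \mathfrak D/(2K)\}.
$$

Where $v(x,a)>0$, take $W_{x,a}$ from Theorem 2 with $\theta(x,a)=\epsilon/\sqrt{v(x,a)}$. Elsewhere set $W_{x,a}=0$ and $\theta(x,a)=0$. Let $w(x,a)=\mathbb E(YW_{x,a}\mid x,a)\ge0$.

*Selecting two policies.* For a pair $(\pi,\pi')$, define

$$
\chi(x,a)=\mathbf 1\{\pi(x)=a\}-\mathbf 1\{\pi'(x)=a\},
$$

$$
\Delta=\mathbb E\sum_a\chi^2(X,a)\,w(X,a),\qquad
I=\mathbb E_P\sum_t\chi^2(X_t,A_t)\,\theta^2(X_t,A_t)\,C_t.
$$

If $\pi$ and $\pi'$ are drawn independently from $\mu$, then $\chi^2$ has mean $2v$. By (5), the mean of $\Delta$ is at least

$$
(\epsilon\mathfrak D-K\epsilon^2)/100\ge\epsilon\mathfrak D/200.
$$

The mean of $I$ is at most $2\epsilon^2B\le1/8$. Some pair therefore satisfies

$$
\frac{\Delta}{1+8I}\ge\frac{\epsilon\mathfrak D}{400}.
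$$

Fix that pair and put $s=1/(1+8I)$.

*Two environments.* Let $P_\pm\in\mathcal N(P)$ have density factors $1\pm s\chi W$. Lemma 6 bounds the divergence from $\mathbb P$ to each view law $\mathbb P_\pm$ by $s^2I\le1/32$. Pinsker's inequality and the triangle inequality give $\operatorname{TV}(\mathbb P_+,\mathbb P_-)\le1/4$.

Because $P$ is tied, $\pi$ is optimal at every context under $P_+$, and $\pi'$ is optimal at every context under $P_-$. At context $x$, the two instantaneous regrets of any action are nonnegative and sum to $s\sum_a\chi^2(x,a)w(x,a)$.

Let $\varrho_\pm$ be the regret of $A_t(\cdot)$ under $P_\pm$, averaged over the context distribution and summed over $t$. These are nonnegative functions of the view. They satisfy $\varrho_++\varrho_-=Ts\Delta$ and $\mathbb E_\pm R_T=\mathbb E_\pm\varrho_\pm$. Hence

$$
\mathbb E_+R_T+\mathbb E_-R_T\ge Ts\Delta\{1-\operatorname{TV}(\mathbb P_+,\mathbb P_-)\}\ge\frac34\cdot\frac{T\epsilon\mathfrak D}{400}.
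$$

This proves (8). ∎

### C.3 Proof of (9)

We use the averaging argument of Lee and Kosorok's scarcity bound, with Lemma 6 as the information inequality. Assume $\Gamma>0$, and take $W$ from Theorem 2 with

$$
\theta=\min\{\Gamma/2,\ \sqrt{Kd/B}/4\}.
$$

Then $w=\mathbb E(YW)\ge\theta\Gamma/400$. Independently at each context, leave all actions unchanged with probability $1/2$. Otherwise multiply the record density of one uniformly chosen action by $1+W$.

Let $\beta_{x,a}$ be the expected payment on records from $(x,a)$, given that context $x$ is unchanged and averaged over the choices at the other contexts. The budget implies $\sum_{x,a}\beta_{x,a}\le2B$.

Consider the fraction of rounds on which $A_t(x)=a$. By Lemma 6, Pinsker's inequality and Jensen's inequality, perturbing $(x,a)$ changes its expectation by at most $\theta\sqrt{\beta_{x,a}/2}$. Averaged over $(x,a)$, this change is at most

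$$
\theta\sqrt{B/(Kd)}\le1/4.
$$

When $x$ is unchanged, these fractions average to $1/K$ over actions. The Bayes regret is therefore at least

$$
(wT/2)(1-1/K-1/4)\ge wT/8,
$$

which proves (9). ∎

### C.4 Proof of Corollary 5

Condition (10) gives $B^{-1/2}\le\mathfrak D/K$, so the lower bound follows from (8). Every POST learner is a deferred learner.

For the upper bound, (10) and $\mathfrak D^2\le K/4$ imply $L'\le B\le T$. Scores are nonnegative, so for every $P'\in\mathcal N(P)$, (4) and (10) give

$$
\mathfrak D_{g_P}(P')\le\tfrac32\,\mathfrak D_{g_P}(P)\le C\,\mathfrak D\log B.
$$

By (10), the first and third terms of (7) are each at most $T\mathfrak D\sqrt{L/B}$. The failure event adds at most $\delta T=1$ to the expected regret. ∎

## Appendix D: Extended Related Work

**Post-surrogate acquisition and costly feedback.** The bandit formulation, the PRE/POST distinction, the product of relevance and residual uncertainty, and the second-order policy update come from Lee and Kosorok (2026). Our ladder learner applies label-efficient prediction (Cesa-Bianchi et al., 2005) to measurement strategies. Castro et al. (2023) query labels according to expert disagreement. Mitra and Gopalan (2019) obtain variation-dependent bounds under a label budget, and Wei et al. (2020) study loss predictors in contextual bandits. These works do not offer a priced menu after the action.

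**Prediction-guided measurement.** Zrnic and Candès (2024) sample labels according to predictive uncertainty. Brawand et al. (2026) also choose a subset of costly predictors for each instance. Shan et al. (2026) derive efficient designs for buying a synthetic label, and Feldman and Romano (2026) learn continuation probabilities along one trajectory. Ao et al. (2026) attain the asymptotically optimal identification cost for a specified finite family of models. Corollary 5 concerns finite-sample regret for arbitrary joint laws and adaptive purchase orders, and compares with all learners.

**Multilevel estimation.** Equation (3) is an augmented inverse-probability estimator for nested observations (Robins et al., 1994), and also a randomized multilevel estimator (Rhee and Glynn, 2015). Geometric levels and the threshold exponent $1/2$ are familiar from Giles (2008). Each term of the score is a concomitant-scale loss (Huber, 1981). Schaden and Ullmann (2020) optimize linear unbiased estimators over fixed subsets of models. Creutzig et al. (2009) relate approximation widths to worst-case integration error over Lipschitz functionals. Our lower bound applies to each individual outcome law and to adaptive, possibly biased procedures.

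**Hard-core constructions.** Impagliazzo (1995) turns moderate unpredictability into a distribution that is hard for a whole class of predictors. Casacuberta et al. (2024) obtain hardness within the cells of a partition. Ben-David and Blais (2020) construct a distribution that is hard at all bias levels simultaneously. Theorem 2 follows this line of ideas. To our knowledge, its relation between the residual curve and a bounded perturbation with uniformly small information per unit price is new, as is the resulting regret characterization.
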